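# Distribution-Free Testing for Monomials of a Given Size: Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dolev and Ron (*Theory of Computing, 2011*) showed that monomials over $n$ variables can be tested under an unknown distribution with $O(\sqrt n\log n/\varepsilon)$ queries. For small constant $\varepsilon$, Chen and Xie (*SODA, 2016*) settled the complexity at $\widetilde\Theta(n^{1/3})$. We show that neither bound survives when the number of literals is prescribed: testing monomials with exactly $n/2$ literals takes $\Theta(n^{2/3})$ queries.

More generally, for every fixed $\varepsilon\le 1/8$ and all $1\le k\le n/2$, we determine up to a constant factor the complexity of adaptive, two-sided, distribution-free testing of monomials with exactly $k$ literals, monotone or general. It is $\Theta((k\log(n/k))^{2/3})$ as long as $\log(n/k)\le\sqrt k$, and it levels off at $\Theta(k\log 2k)$ as $n$ grows. With one-sided error and $k\ge2$ it is $\Theta(k\log(n/k))$. The lower bounds also hold for monomials with at least $k$ literals.

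**Key words and phrases:** property testing, distribution-free testing, monomials, lower bounds

## 1 Introduction

A distribution-free tester [13] may query an unknown function $f$ and draw samples from an unknown distribution $D$. It must decide whether $f$ belongs to a given class or is far from every member of it, where distance is measured under $D$. One can always test by learning, so the interesting classes are those for which a tester can do much better.

Monomials are such a class. Following a lower bound of $\widetilde\Omega(n^{1/5})$ by Glasner and Servedio [12], Dolev and Ron [10] gave a one-sided tester with $O(\sqrt n\log n/\varepsilon)$ queries. Chen and Xie [9] then showed that the right exponent, for constant $\varepsilon$, is $1/3$.

Dolev and Ron point out that a tester for a class says nothing about its subclasses. They treat one subclass explicitly [10, Sections 3.4 and 4.4], showing that $O(\log n/\varepsilon)$ more samples suffice to insist on at least one literal. They also discuss $k$-monomials, for which self-correction gives a tester whose complexity is exponential in $k$. We ask how far their result extends when the tester must insist on $k$ literals.

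**Our results.** Let $1\le k\le n/2$ and $\Lambda=\log(n/k)$, and fix $0<\varepsilon\le1/8$. We prove (Theorem 5.1) that the distribution-free query complexity of monomials with exactly $k$ literals, monotone or general, is

$$
\begin{cases}
\Theta\big((k\Lambda)^{2/3}\big) & \text{if } \Lambda\le\sqrt k,\\
\Theta\big(k\log(2\Lambda^2/k)\big) & \text{if } \sqrt k\le\Lambda\le k,\\
\Theta(k\log 2k) & \text{if } \Lambda\ge k.
\end{cases}
\tag{1.1}
$$

For $\Lambda/\sqrt k\le\varepsilon\le1/8$ we also determine the dependence on $\varepsilon$: the complexity is $\Theta((k\Lambda/\varepsilon)^{2/3})$. The lower bounds hold for adaptive testers with two-sided error, and they apply equally to monomials with *at least* $k$ literals.

With one-sided error and $k\ge2$, we prove a lower bound of $\Omega(k\Lambda)$ (Theorem 3.6). This locates the limit of the extension in [10]. For fixed $\varepsilon\le 1/8$ and $k\le n/2$, monotone monomials with at least $k$ variables have a one-sided tester with $O(\sqrt n\log n)$ queries if and only if $k=O(\sqrt n)$.

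An upper limit on the size is much cheaper to enforce. For fixed $\varepsilon$, monotone monomials with *at most* $k$ variables can be tested with $O(\sqrt{k\log 2k})$ queries, however large $n$ is (Corollary 4.6).

**Standard vs. distribution-free testing of the size.** Under the uniform distribution, the size of a monomial can be read from its mean, and large monomials are all close to the zero function. Accordingly, the complexity of testing depends on neither $k$ nor $n$ [16]. Under an arbitrary distribution, a large monomial that lacks only a few variables may be far from every $k$-monomial, because any variable that could be added is zero too often.

Our hard instances are of this kind. They differ from those of [9, 12], which are far from *all* monomials and therefore, by the tester of [9], cannot give a bound above $\widetilde O(n^{1/3})$ for constant $\varepsilon$.

**Our bounds: Ideas and techniques.** Suppose $f$ is a monomial with $k-t$ variables, and every other variable is zero with probability about $\varepsilon/t$. A tester can discover the shortage in two ways. It can sample until fewer than $k$ variables remain that were never zero, which takes about $t\Lambda/\varepsilon$ samples. Or it can count the variables of $f$ to within $t$, which takes about $(k/t)^2$ queries when $t\ge\sqrt k$. Balancing the two costs gives the exponent $2/3$.

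We show that no combination of samples and queries does better. A moment-matching construction hides the $t$ missing variables from the samples, and leaves the variables of $f$ uniformly distributed in a large set. We then reveal half of these variables and show that the queries inspect the other half on only part of that set.

The matching tester must count the variables of a function that need not be a monomial. Identifying them would cost $\log n$ queries each. Instead we define a set of *certified* variables through the behavior of a binary search on random inputs. A few spot checks force $f$ to act like the conjunction of this set, accurately enough for counting.

**Other related work.** Bshouty [3] gave a distribution-free tester with $\widetilde O(k/\varepsilon)$ queries for monomials with at most $k$ literals. Goldreich and Ron [14] showed that one-sided testing of an exact, fixed size needs $\widetilde\Omega(\log n)$ queries even under the uniform distribution, and Bshouty [4] strengthened this bound for $\varepsilon<2^{-k}$.

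Several of our tools are borrowed. Moment matching comes from lower bounds for estimating support size [17, 18], which were applied to testers that use only samples in [1, 8]. Queries to a monotone monomial are group tests, and counting by such tests is studied in [5, 6, 7]. Our one-sided bound adapts a counting argument found in [6], and Step 5 of our tester is a coarser version of the algorithm of [7]. The binary search is from [10]. Random partitions of the variables go back to [11], and we combine them with self-correction [2] as in [3].

**Organization.** Section 2 fixes notation. Section 3 proves the lower bounds. Section 4 gives the tester for monotone monomials, and Section 5 handles general ones.

**Further research.** We leave open the range $k>n/2$ and the dependence on $\varepsilon$ when $\varepsilon<\Lambda/\sqrt k$. We also do not determine the complexity for monomials with at most $k$ variables.

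## 2 Preliminaries

Logarithms are to base 2. We identify a point $x\in\{0,1\}^n$ with its set of zeros $Z\subseteq[n]$, and write $f(Z)$ for $f(x)$.

**Definition 2.1** ($k$-monomials). A *$k$-monomial* is a conjunction of exactly $k$ literals on distinct variables. It is *monotone* if no literal is negated. For $S\subseteq[n]$, let $h_S$ be the conjunction of the variables in $S$. Thus $h_S(Z)=1$ if and only if $Z\cap S=\emptyset$.

**Definition 2.2** (Testing). A function $f$ is *$\varepsilon$-far* from a class $\mathcal F$ under $D$ if $\Pr_{Z\sim D}[f(Z)\ne g(Z)]>\varepsilon$ for all $g\in\mathcal F$. A *tester* for $\mathcal F$ may draw labeled samples from $D$ and query $f$ adaptively. For every $D$, it must accept each $f\in\mathcal F$ and reject each $\varepsilon$-far $f$, in both cases with probability at least $2/3$. It is *one-sided* if it accepts members of $\mathcal F$ with probability 1. Its *query complexity* counts both samples and queries.

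Throughout, $1\le k\le n/2$ and $0<\varepsilon\le1/8$. We put

$$\Lambda=\log(n/k),\qquad \lambda=\min\{k,\Lambda\},\qquad \Phi(n,k)=k\log\big(1+(\lambda^2/k)^{1/3}\big).$$

The function $\Phi$ has the order of growth displayed in (1.1). Given a sample, $U$ denotes the set of variables that belong to no sampled $Z$ with $f(Z)=1$. If $f=h_S$, then $S\subseteq U$. Distance between distributions is total variation distance.

We use one known tester.

**Fact 2.3** (Dictator test [16]; see also [15, Chapter 7]). *There is a test with $O(1)$ queries that always accepts the functions $x\mapsto x_j$. It rejects with probability at least $1/2$ every function that is $1/10$-far from all of them under the uniform distribution.*

## 3 Lower bounds for testing $k$-monomials

In this section $\mathcal F$ is any class that contains all monotone $k$-monomials and consists only of monomials with at least $k$ literals.

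### 3.1 The hard instances

Let $1\le t\le k$ be an integer and let $p=2\varepsilon/t\le1/4$. A *rate vector* is a vector $r\in(\{0\}\cup[p,2p])^n$. It defines an instance $(f,D)$ as follows. The function is $f=h_S$ for $S=\{j:r_j=0\}$, and $Z\sim D$ contains each $j$ independently with probability $r_j$. Note that $f=1$ on the support of $D$.

**Lemma 3.1.** *If $|S|=k-t$, then $f$ is $\varepsilon$-far from $\mathcal F$ under $D$.*

*Proof.* Let $g\in\mathcal F$. If $g$ has a negated literal, then $\Pr[g=1]\le2p\le1/2$. Otherwise $g$ has at least $t$ variables outside $S$, so $\Pr[g=1]\le(1-p)^t\le e^{-2\varepsilon}<1-\varepsilon$. □

Assume now that $k$ is large and $t\le k^{2/3}$. The notation $o(1)$ refers to $k\to\infty$, uniformly in the other parameters. Let $L=\lfloor(\log n)/12\rfloor$, and for $0\le i<L$ let

$$p_i=\Big(1+\frac iL\Big)p,\qquad w_i=\prod_{0\le j<L,\ j\ne i}\frac{L+j}{j-i}.$$

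By Lagrange interpolation,

$$\sum_i w_iP(p_i)=P(0)\quad\text{for every polynomial $P$ of degree less than $L$.}\tag{3.1}$$

Moreover,

$$\sum_i|w_i|\le\sum_i\frac{(2L)^{L-1}}{i!\,(L-1-i)!}=\frac{(4L)^{L-1}}{(L-1)!}\le(4e)^L\le 11^L.$$

Let $w=\sum_{w_i>0}w_i=1+\sum_{w_i<0}|w_i|$. We define two distributions on rates. The distribution $\nu_{\rm no}$ gives probability $w_i/w$ to each $p_i$ with $w_i>0$. The distribution $\nu_{\rm yes}$ gives probability $|w_i|/w$ to each $p_i$ with $w_i<0$, and probability $1/w$ to the rate 0. Let $m=\lfloor tw\rfloor\le n^{2/3+0.29}=o(n)$.

- **No-instances.** Draw $m$ independent rates from $\nu_{\rm no}$, and add $k-t$ zeros.
- **Yes-instances.** Draw $m$ independent rates from $\nu_{\rm yes}$. If $X$ of them are zero, add $k-X$ zeros.

In both cases we complete the list to length $n$ with copies of $p$, called *fillers*, and permute it uniformly. In the event $X>k$, which has probability at most $t/k=o(1)$, we use $k$ zeros and $n-k$ fillers instead.

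Every yes-instance is a monotone $k$-monomial. By Lemma 3.1, every no-instance is $\varepsilon$-far from $\mathcal F$.

### 3.2 The analysis of the hard instances

Our main lemma says that a tester must pay for one of the two ways of finding the shortage.

**Lemma 3.2.** *There are constants $c>0$ and $k_0$ such that the following holds for $k\ge k_0$ and every integer $1\le t\le k^{2/3}$. In the worst case, every tester for $\mathcal F$ draws more than $ct\Lambda/\varepsilon$ samples or makes more than*

$$ck\log\big(1+\min\{k/t^2,\ n/k\}\big)$$

*queries.*

The proof rests on two claims, one about samples and one about queries.

**Claim 3.3.** *Let $s=\lfloor2^{-23}\Lambda/p\rfloor$. The distributions of $s$ samples from a random yes-instance and from a random no-instance are at distance $o(1)$. In both cases, $|U|\ge k+0.4\sqrt{nk}$ with probability $1-o(1)$.*

*Proof.* View the samples as an $s\times n$ incidence matrix. Given the rates, its columns are independent. Because of the final permutation, it suffices to compare the multisets of columns.

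Consider first the $m$ columns with random rates. A column of rate $x$ has law

$$P_x=\big(\delta_0+x(\delta_1-\delta_0)\big)^{\otimes s}=\sum_d x^dA_d,$$

where $\delta_0,\delta_1$ are point masses and the $A_d$ are signed measures with $\|A_d\|_1\le2^d\binom sd$. For large $n$ we have $sp\le2^{-19}L$. By (3.1), the terms with $d<L$ cancel in the following difference, so

$$\Big\|P_0-\sum_iw_iP_{p_i}\Big\|_1\le11^L\sum_{d\ge L}\Big(\frac{4esp}{d}\Big)^d\le2\,(121\cdot2^{-19})^L\le2\cdot2^{-12L}=O(1/n).$$

The signed measure on the left is $w$ times the difference between the laws of a column under $\nu_{\rm yes}$ and under $\nu_{\rm no}$. The two joint laws of these $m$ columns are therefore at distance $O(m/(wn))=O(t/n)=o(1)$.

Now consider the other columns. A filler column is zero with probability

$$\theta=(1-p)^s\ge e^{-2sp}\ge(k/n)^{1/100}.$$

A no-instance has $N_0=n-m-k+t$ fillers, and a yes-instance with $X\le k$ has $N_0+X-t$. Both numbers are at least $0.49n$. Given their number, the nonzero filler columns have the same law in both cases, so only this binomial number matters.

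The density of $\mathrm{Bin}(N-1,1-\theta)$ with respect to $\mathrm{Bin}(N,1-\theta)$ is $y\mapsto(N-y)/(N\theta)$. It has variance at most $1/(N\theta)$, so the two laws are at distance at most $(N\theta)^{-1/2}$. Also $X\sim\mathrm{Bin}(m,1/w)$, which gives $\mathbb E|X-t|\le\sqrt t+1$. Hence giving these columns their no-instance law, independently of the first $m$ columns, changes the yes-distribution by $O(\sqrt{t/n^{0.99}})+\Pr[X>k]=o(1)$. This proves the first assertion.

In a no-instance, $|U|$ is at least $k-t$ plus the number of zero filler columns. That number is binomial with mean at least $0.49\sqrt{nk}$, and $t=o(\sqrt{nk})$. Chebyshev's inequality gives the second assertion for no-instances, and the first assertion transfers it to yes-instances. □

**Claim 3.4.** *Let $t\le k/4$, $N\ge5k/4$, and $0<\eta\le\min\{k/(800t^2),\,N/k-1\}$. Let $S$ be a uniform subset of size either $k$ or $k-t$ of a known set of $N$ variables. For any deterministic algorithm making $q$ queries to $h_S$, the acceptance probabilities in the two cases differ by at most*

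$$\frac1{10}+2\cdot3^q(1+\eta)^{-\lfloor k/2\rfloor}.$$

*Proof.* We may ignore all other variables. Let $a=\lfloor k/2\rfloor$ and $b=k-a$. Write $S=A\cup B$, where $A$ is a uniform $a$-set and $B$ is a uniform subset of its complement, of size $b$ or $b-t$.

Consider a simulator that knows $A$ and can probe single variables for membership in $B$. If a query $Z$ meets $A$, the simulator answers 0. Otherwise it probes all elements of $Z$ not yet probed, and answers accordingly.

Let $W$ be the set of variables that are never probed. Then $A\subseteq W$. The set $W$ is determined by recording, for each query, whether it meets $A$, meets only $B$, or misses $S$. So $W$ belongs to a fixed family of at most $3^q$ sets. A fixed set of size less than $N/(1+\eta)$ contains $A$ with probability at most $(1+\eta)^{-a}$. Thus, except with probability $3^q(1+\eta)^{-a}$, there are at most

$$\ell=\lfloor\eta N/(1+\eta)\rfloor$$

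probes. We halt the simulator if it needs more.

Let $M=N-a$. Since $N/(1+\eta)\ge k$, we have $M-\ell\ge N/(2(1+\eta))$, and so $\ell/(M-\ell)\le2\eta$. Given $A$, the answers to $\ell$ distinct adaptive probes are distributed as the first $\ell$ bits of a uniform $M$-bit string of weight $|B|$. Call this law $\pi_v$ when the weight is $v$. It remains to show that $\pi_b$ and $\pi_{b-t}$ are at distance at most $1/10$.

Fix $b-t<v\le b$. Conditioning a string of weight $v$ to end in 1, or a string of weight $v-1$ to end in 0, gives the same law $\pi'$ on the first $\ell$ bits. The density of $\pi'$ with respect to $\pi_v$ is $Y/\mathbb EY$, where $Y$ counts the ones in the last $M-\ell$ positions. By the hypergeometric variance formula,

$$\operatorname{Var}(Y/\mathbb EY)\le\frac{\ell}{v(M-\ell)}\le\frac{8\eta}k,$$

because $v\ge k/4$. So $\pi'$ is within $\frac12\sqrt{8\eta/k}$ of $\pi_v$. Counting zeros gives the same bound for $\pi_{v-1}$, since there are $M-v+1\ge N-k\ge k/4$ of them. Summing over $v$ gives a distance of at most $t\sqrt{8\eta/k}\le1/10$. □

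*Proof of Lemma 3.2.* Let $y=\min\{k/t^2,n/k\}$. Suppose that a tester draws at most $s$ samples, with $s$ as in Claim 3.3, and makes $q\le ck\log(1+y)$ queries. We may assume that it begins by drawing exactly $s$ samples. All their labels are 1.

Both distributions on instances are invariant under permutations of the variables, and permutations of $U$ fix the samples. Hence, given the samples, $S$ is a uniform subset of $U$ of size $k$ or $k-t$, respectively. When $|U|\ge k+0.4\sqrt{nk}$, Claim 3.4 applies to each setting of the tester's coins, with

$$N=|U|,\qquad \eta=\tfrac1{800}\min\{k/t^2,\sqrt{n/k}\}.$$

We have $\log(1+\eta)\ge\log(1+y)/1600$. Also $y\ge k^{-1/3}$, so $k\log(1+y)\ge k^{2/3}$. For small enough $c$ it follows that $3^q(1+\eta)^{-\lfloor k/2\rfloor}=o(1)$.

Together with Claim 3.3, this shows that the acceptance probabilities on yes-instances and no-instances differ by at most $1/10+o(1)<1/3$, a contradiction. Finally, drawing more than $s$ samples means drawing more than $2^{-24}t\Lambda/\varepsilon$. □

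**Theorem 3.5.** *For $1\le k\le n/2$ and $\varepsilon\le1/8$, every tester for $\mathcal F$ has query complexity $\Omega(\Phi(n,k))$. If also $\varepsilon\ge\Lambda/\sqrt k$, its query complexity is $\Omega((k\Lambda/\varepsilon)^{2/3})$.*

*Proof.* For $k<k_0$ both expressions are $O(1)$, and at least one sample or query is necessary. So assume $k\ge k_0$.

Let $z=(\lambda^2/k)^{1/3}$, and apply Lemma 3.2 with $t=\lfloor(k^2/\lambda)^{1/3}\rfloor$. Then $k/t^2\ge z$ and $n/k=2^\Lambda\ge\lambda\ge z$, so the bound on queries is at least $c\Phi(n,k)$. Also $t\Lambda\ge kz/2\ge\Phi(n,k)/3$, so the bound on samples is $\Omega(\Phi(n,k))$.

For the second assertion, define $z$ and $t$ with $\Lambda/\varepsilon$ in place of $\lambda$. Now $z\le1$, so $\log(1+z)\ge z$, and $t\Lambda/\varepsilon\ge kz/2$. Both bounds are $\Omega(kz)$, and $kz=(k\Lambda/\varepsilon)^{2/3}$. □

### 3.3 Disallowing two-sided error

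**Theorem 3.6.** *For $2\le k\le n/2$ and $\varepsilon\le1/8$, every one-sided tester for $\mathcal F$ has query complexity $\Omega(k\Lambda)$.*

*Proof.* Let $a=\lfloor k/2\rfloor$, $t=k-a$ and $p=2\varepsilon/t$. Give rate 0 to a uniform $a$-set $A$ and rate $p$ to all other variables. By Lemma 3.1, the instance is $\varepsilon$-far from $\mathcal F$.

Consider a tester of complexity $Q$, and give it $Q$ samples in advance. Let $W\supseteq A$ be the set of variables that lie in no sample and in no query answered 1. If $|W|\ge k$, choose a $k$-set $S$ with $A\subseteq S\subseteq W$. Then $h_S$ agrees with $h_A$ on everything the tester saw, so the same run occurs on $h_S$ under the same distribution. There it has probability zero of ending in rejection. Hence $\Pr[|W|<k]\ge2/3$, and we fix coins for which this holds.

Let $D^*$ be the product distribution with all rates equal to $p$. Given $A$, any sequence of $Q$ samples has probability at most $(1-p)^{-aQ}\le e^{4\varepsilon Q}\le2^Q$ times its probability under $D^*$. For a fixed sequence, $W$ has at most $2^Q$ possible values. Each value of size less than $k$ contains at most a $(k/n)^a$ fraction of the $a$-sets. Therefore

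$$2/3\le4^Q(k/n)^a=2^{2Q-a\Lambda},$$

and $Q\ge a\Lambda/5$. □

For fixed $\varepsilon$ this is tight for $k$-monomials, monotone or general. There are at most $(2en/k)^k$ of them, so it suffices to check consistency with $O(k\Lambda/\varepsilon)$ samples.

For monotone monomials with at least $k$ variables, run the tester of [10] with parameter $\varepsilon/2$. Then draw $O(k\Lambda/\varepsilon)$ samples and reject if $|U|<k$. This test is one-sided. Suppose $f$ is within $\varepsilon/2$ of some $h_S$ but is $\varepsilon$-far from $h_{S\cup X}$ for every $k$-set $X$. Then $\Pr[f(Z)=1,\ Z\cap X\ne\emptyset]>\varepsilon/2$ for every such $X$, and a union bound gives $|U|<k$ with high probability. The cost is $O((\sqrt n\log n+k\Lambda)/\varepsilon)$. With Theorem 3.6, this gives the threshold $k=O(\sqrt n)$ stated in the introduction.

## 4 Distribution-free testing of monotone $k$-monomials

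For $X\subseteq[n]$ define

$$\operatorname{cost}(X)=\Pr_{Z\sim D}[f(Z)=1,\ Z\cap X\ne\emptyset],\qquad \operatorname{miss}(X)=\Pr_{Z\sim D}[f(Z)=0,\ Z\cap X=\emptyset].$$

The distance between $f$ and $h_X$ is $\operatorname{cost}(X)+\operatorname{miss}(X)$. The function cost is nondecreasing and subadditive, and miss is nonincreasing.

### 4.1 Certified variables

Assign the variables independently and uniformly to $100k^2$ *cells*, and fix this assignment. Let $R$ denote a random union of cells, in which each cell is included independently with probability $\rho=1/(2k)$.

A variable $j$ *owns* its cell $C$ if $f$ and $h_{\{j\}}$ agree on at least $9/10$ of the subsets of $C$. A cell has at most one owner. We use three procedures.

- **Dictator$(C)$** applies Fact 2.3 to $f$ restricted to subsets of $C$, and fails outright if $C$ is empty. If $C$ has no owner, it fails with probability at least $1/2$.
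- **Read$(C,Z)$** picks a uniform $Y\subseteq C$ and says *yes* if $f(Y)\ne f(Y\triangle(Z\cap C))$. If $j$ owns $C$, this correctly reports whether $j\in Z$ with probability at least $4/5$.
- **Search$(Z)$** returns $\bot$ if $f(Z)=1$. Otherwise it repeatedly halves the list of cells. It keeps the first half if $f$ is 0 on the part of $Z$ in those cells, and keeps the second half otherwise. It returns the last remaining cell.

**Definition 4.1** (Certified variables). A variable is *certified* if it owns a cell $C$ with $\Pr_R[\mathrm{Search}(R\cup C)=C]\ge1/5$. Let $G$ be the set of certified variables, and let $K=G\cap U$.

The set $G$ depends only on $f$ and the cells. The tester never learns it. It relies instead on the following check, which makes $O(\log2k)$ queries.

**Algorithm 1. Verify$(Z)$**

1. If $f(Z)=1$, return. Otherwise let $C=\mathrm{Search}(Z)$.
2. Reject if Dictator$(C)$ fails.
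3. Reject unless Read$(C,Z)$ and Read$(C,U)$ both say yes.
4. Draw a fresh copy $R'$ of $R$. Reject if $f(R'\cup C)=1$. Also reject if $f(R')=1$ and $\mathrm{Search}(R'\cup C)\ne C$.

Suppose $f=h_S$ and the elements of $S$ lie in distinct cells. Whenever $f(Z)=0$, the search returns the cell of an element of $S\cap Z$, and $f$ restricted to that cell is a dictator. Since $S\subseteq U$, Verify never rejects. The next lemma describes what Verify guarantees for arbitrary $f$.

**Lemma 4.2.** *Fix the cells and $U$. Let $\alpha=\Pr[f(R)=1]$, and let $\beta$ be the probability that Verify$(R)$ rejects. If $\alpha\ge2/5$, then:*

1. *If $f(Z)=0$ and $Z\cap K=\emptyset$, then Verify$(Z)$ rejects with probability at least $1/5$.*
2. *$|G\setminus U|\le13k\beta$.*
3. *$|\alpha-(1-\rho)^{|K|}|\le5\beta$.*

*Proof.* For Item 1, let $C=\mathrm{Search}(Z)$. If $C$ has no owner, Step 2 rejects with probability at least $1/2$. If its owner is outside $Z\cap U$, Step 3 rejects with probability at least $4/5$. Otherwise its owner is not certified, and Step 4 rejects with probability at least $\alpha-1/5\ge1/5$.

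For $j\in G$, let $C_j$ be its cell. Conditioned on containing $C_j$, the set $R$ is distributed as $R\cup C_j$. Thus $\Pr[\mathrm{Search}(R)=C_j]\ge\rho/5$. Step 3 now gives $\beta\ge|G\setminus U|\cdot(\rho/5)(4/5)$, which is Item 2.

Similarly, the first check in Step 4 gives

$$\beta\ge\sum_{j\in K}\frac\rho5\Pr[f(R'\cup C_j)=1]=\frac15\sum_{j\in K}\Pr[j\in R,\ f(R)=1]\ge\frac15\Pr[f(R)=1,\ R\cap K\ne\emptyset].$$

Item 1 gives $\beta\ge\frac15\Pr[f(R)=0,\ R\cap K=\emptyset]$. The elements of $K$ lie in distinct cells, so $\Pr[R\cap K=\emptyset]=(1-\rho)^{|K|}$. Item 3 follows. □

### 4.2 The tester

There are two parameter ranges. In *Range I*, where $\varepsilon\ge\Lambda/\sqrt k$, let $s=\lceil150(k\Lambda/\varepsilon)^{2/3}\rceil$. In *Range II*, which is the remaining case, let $s=\lceil150k/\varepsilon\rceil$. For $0\le u<n$ put

$$\tau(u)=\frac{\varepsilon s}{4\ln(200n/(u+1))}.$$

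This increasing function is the shortage of variables that we can repair when $|U|=k+u$. Let $\delta=\min\{\varepsilon/4,\tau(k)/k\}$ in Range I, and $\delta=\varepsilon/4$ in Range II. Finally, for a sufficiently large constant $c_1$, let

$$\tau_*=\min\big\{\sqrt k,\ \max\{\tau(0),1/2\}\big\},\qquad r=\lceil c_1(k/\tau_*+1/\delta)\rceil.$$

In Range I we have $\varepsilon s\ge150\Lambda\sqrt k$ and $\ln(200n)\le7\Lambda\log2k$, so

$$\tau(0)\ge5\sqrt k/\log2k\ge1\qquad\text{and}\qquad\tau_*\le\tau(0).\tag{4.1}$$

In both ranges $\varepsilon s\ge150$ and $\tau_*\le\varepsilon s/8$.

**Algorithm 2. Monotone $k$-Monomials Test**

1. Choose the cells, draw $s$ samples, and compute $U$. Reject if $|U|<k$. Let $u=|U|-k$.
2. Run Verify on $r$ independent copies of $R$ and on $r$ new samples from $D$.
3. Estimate $\alpha$ from $\lceil c_1/\delta^2\rceil$ copies of $R$. Reject if the estimate differs from $(1-\rho)^k$ by more than $\delta/24$.
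4. *(Only in Range I, and only if $u<k$.)*
   - (a) Run Verify$(\{j\})$ for $r$ uniform elements $j\in U$.
   - (b) Estimate $u'=|\{j\in U:f(\{j\})=1\}|$ from $\lceil c_1k(u+\tau(u))/\tau(u)^2\rceil$ uniform elements of $U$. Reject if the estimate exceeds $u+\tau(u)/4$.
5. *(Only in Range II.)* Let $M$ be the least power of 2 that is at least $1600k^2/\tau_*^2$, and let $\omega(m)=M(1-(1-1/M)^m)$.
   - (a) Assign the cells independently and uniformly to $M$ *groups*. Place the groups at the leaves of a complete binary tree, and identify each node with the union of the cells below it.
   - (b) Query the root and, level by level, the children of every queried node of value 0. Reject if a level has more than $k$ such nodes.
   - (c) List the queried leaves of value 0. Reject if there are fewer than $\omega(k)-\tau_*/4$.
   - (d) Run Verify on $r$ uniformly chosen listed groups.
6. Accept if no step has rejected.

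### 4.3 The analysis of the tester

**Lemma 4.3.** *If $f$ is $\varepsilon$-far from the monotone $k$-monomials, then Algorithm 2 accepts with probability at most $1/10$.*

The idea is that passing the tests makes $h_K$ close to $f$ and $|K|$ close to $k$. We can then add or remove variables to reach size exactly $k$. The next claim supplies the facts about the sample that this requires. Its first item is proved in the manner of [10, Claim 3.7].

**Claim 4.4.** *With probability at least $0.98$ over the sample in Step 1, both of the following hold.*

1. *If $|G\setminus U|\le\varepsilon s/8$, then $\operatorname{cost}(K)\le\varepsilon/4$.*
2. *For all integers $0\le v<n$ and $1\le d\le\tau(v)$, every subset of $U$ of size $v+d$ contains a $d$-set of cost at most $\varepsilon/4$.*

*Proof.* Process the samples in order, starting from $G$ and deleting the elements of each sample labeled 1. Mark a step if it deletes an element, or if the current set already has cost at most $\varepsilon/4$. Given the past, each step is marked with probability at least $\varepsilon/4$. By the Chernoff bound, more than $\varepsilon s/8$ steps are marked, except with probability $e^{-\varepsilon s/32}<0.01$. If the final set $K$ has cost above $\varepsilon/4$, then every marked step deleted an element. This proves Item 1.

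A set of cost above $\varepsilon/4$ lies in $U$ with probability at most $e^{-\varepsilon s/4}$. By Markov's inequality and a union bound, with probability at least $0.99$ the following holds for every $d\ge1$: fewer than $100\cdot2^d\binom nd e^{-\varepsilon s/4}$ such $d$-sets lie in $U$. For $d\le\tau(v)$, this quantity is at most

$$200^d\binom nd\Big(\frac{v+1}{200n}\Big)^d\le\frac{(v+1)^d}{d!}\le\binom{v+d}d.$$

This proves Item 2. □

We also need a property of the groups. Any $m\le k$ fixed cells occupy $\omega(m)$ groups in expectation. Reassigning one of them changes the count by at most 1, and changes it with probability at most $2m/M$. By the Efron–Stein inequality, the variance is at most $m^2/M\le\tau_*^2/1600$. Thus

$$\Pr\big[\text{the count differs from }\omega(m)\text{ by more than }\tau_*/4\big]\le0.01.\tag{4.2}$$

*Proof of Lemma 4.3.* We draw a sequence of conclusions from acceptance. For large $c_1$, each check that we use has probability at most $0.01$ of passing while its conclusion is false and the preceding conclusions are true. Together with Claim 4.4 and (4.2), these exceptions have total probability below $1/10$. We show that acceptance outside the exceptions contradicts the assumption on $f$.

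THE FUNCTION $h_K$ IS CLOSE TO $f$. Step 3 gives $|\alpha-(1-\rho)^k|\le\delta/12$. Since $(1-\rho)^k\ge1/2$, Lemma 4.2 applies. By its Item 1 and the choice of $r$, Step 2 gives

$$\beta\le\min\{\delta/60,\ \tau_*/(13k)\}\qquad\text{and}\qquad\operatorname{miss}(K)\le\varepsilon/4.$$

By Item 2, $|G\setminus U|\le\tau_*\le\varepsilon s/8$. Hence $\operatorname{cost}(K)\le\varepsilon/4$ by Claim 4.4.

BOUNDING THE SIZE OF $K$. Let $d=k-|K|$. By Item 3 of Lemma 4.2,

$$\frac\delta6\ge\big|(1-\rho)^{|K|}-(1-\rho)^k\big|\ge\frac12\big(1-e^{-|d|/(2k)}\big)\ge\frac16\min\{|d|/k,1\}.$$

So $|d|\le\delta k$. We claim that also $d\le\tau(u)$. Assume $d\ge1$. There are three cases.

*Range I with $u\ge k$.* Here $d\le\delta k\le\tau(k)\le\tau(u)$.

*Range I with $u<k$.* Now $|U|<2k$, and $\tau_*\le\tau(u)$ by (4.1). By Item 1 of Lemma 4.2, Step 4(a) shows that at most $\tau(u)/2$ elements $j\in U\setminus K$ have $f(\{j\})=0$. The estimate in Step 4(b) has variance at most

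$$\frac{2u'\,\tau(u)^2}{c_1(u+\tau(u))}.\tag{4.3}$$

If $u'>u+\tau(u)/2$, Chebyshev's inequality shows that this step passes with probability at most $32/c_1$. So $u'\le u+\tau(u)/2$, and $u+d=|U\setminus K|\le u+\tau(u)$.

*Range II.* At most $k$ groups are listed, and all have value 0. By Item 1 of Lemma 4.2, Step 5(d) shows that at most $\tau_*/4$ of them miss $K$. Thus $K$ occupies at least $\omega(k)-\tau_*/2$ groups. The groups are chosen independently of $K$, so by (4.2) it occupies at most $\omega(k-d)+\tau_*/4$. For $m<k$ we have $\omega(m+1)-\omega(m)=(1-1/M)^m\ge0.99$. It follows that $d\le\tau_*$. Since $d\ge1$, this gives $d\le\tau(0)\le\tau(u)$.

ADJUSTING THE SIZE. If $d\ge1$, apply Claim 4.4 to $U\setminus K$, which has $u+d$ elements. It yields $d$ variables whose addition to $K$ increases the cost by at most $\varepsilon/4$.

If $d<0$, charge the probability of each $Z$ that meets $K$ to the least element of $Z\cap K$. Remove the $|d|$ elements of smallest charge. This increases miss by at most $|d|/|K|\le\delta\le\varepsilon/4$.

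In every case some monotone $k$-monomial is within $3\varepsilon/4$ of $f$, a contradiction. □

**Theorem 4.5.** *For $1\le k\le n/2$ and $\varepsilon\le1/8$, Algorithm 2 tests monotone $k$-monomials with error probability at most $1/10$. Its query complexity is $O((k\Lambda/\varepsilon)^{2/3})$ in Range I, and*

$$O\big(k\log(2+\lambda^2/k)+k/\varepsilon+1/\varepsilon^2\big)$$

*in Range II. For fixed $\varepsilon$ it is $O(\Phi(n,k))$.*

*Proof.* Let $f=h_S$ with $|S|=k$. With probability at least $0.99$ the elements of $S$ lie in distinct cells, and then neither Step 1 nor any call to Verify rejects. In this case $\alpha=(1-\rho)^k$ and $u'=u$. Moreover, each level of the tree has at most $k$ nodes of value 0, and the listed groups are exactly those that meet $S$. By Chebyshev's inequality, (4.2) and (4.3), each of Steps 3–5 rejects with probability at most $0.01$. Together with Lemma 4.3, this proves correctness.

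In Range I, let $T=(k\Lambda/\varepsilon)^{2/3}$, so that $\max\{k^{2/3},1/\varepsilon^2\}\le T\le k$. Since $\tau(k)=\Omega(\varepsilon T/\Lambda)$, we have $(k/\tau(k))^2=O(T)$. Hence Steps 1 and 3 cost $O(T)$. By (4.1), $r=O(\sqrt k\log2k)$, so the calls to Verify cost $O(\sqrt k\log^22k)=O(T)$. The function $v\ln^2(200n/v)$ increases for $v\le n$. Step 4(b) therefore costs $O(k^2/\tau(k)^2+k/\tau_*)=O(T)$.

In Range II, $\tau(0)=\Omega(k/(\Lambda+\log k))$, which gives $k/\tau_*^2=O(1+\lambda^2/k)$. Level $i$ of the tree takes at most $\min\{2^i,2k\}$ queries, for a total of $O(k\log(2k/\tau_*^2))$. The calls to Verify cost $O((k/\tau_*+1/\varepsilon)\log2k)$. Since $1/2\le\tau_*\le\sqrt k$,

$$\frac{\log 2k}{\tau_*}=\frac{\log(2k/\tau_*^2)+2\log\tau_*}{\tau_*}=O\big(\log(2k/\tau_*^2)\big).$$

Adding Steps 1 and 3 gives the stated bound.

The last assertion holds because $\lambda=\Lambda\le\sqrt k$ in Range I and $\lambda^2/k\ge\varepsilon^2$ in Range II. □

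### 4.4 Allowing smaller monomials

**Corollary 4.6.** *For $1\le k\le n/2$ and $\varepsilon\le 1/8$, monotone monomials with at most $k$ variables have a two-sided tester with query complexity $O(\sqrt{k\log2k}/\varepsilon+1/\varepsilon^2)$.*

*Proof.* Run Steps 1–3 with $s=\lceil150\sqrt{k\log2k}/\varepsilon\rceil$, $\tau_*=\varepsilon s/8$ and $\delta=\varepsilon/4$, and with $r$ given by the same formula as before. Do not reject in Step 1, and reject in Step 3 only if the estimate is too small. Members of the class are accepted as in Theorem 4.5.

Passing Step 3 now gives $\alpha\ge(1-\rho)^k-\delta/12$. With this, the proof of Lemma 4.3 still shows that $\operatorname{cost}(K)$ and $\operatorname{miss}(K)$ are at most $\varepsilon/4$, and that $|K|\le(1+\delta)k$. Removing any excess variables leaves a member of the class within $3\varepsilon/4$ of $f$. The number of queries is $O(s+r\log2k+1/\varepsilon^2)$, as required. □

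## 5 Distribution-free testing of general $k$-monomials

As in [9, 10], a point $Z_0$ with $f(Z_0)=1$ serves as a reference. Define $f'(Z)=f(Z\triangle Z_0)$, and shift $D$ by $Z_0$ in the same way. If $f$ is a $k$-monomial, then $f'$ is a monotone $k$-monomial. If $f$ is $\varepsilon$-far from all $k$-monomials, then so is $f'$ under the shifted distribution. Given $Z_0$, it therefore suffices to run Algorithm 2 on $f'$.

We look for $Z_0$ in one of two ways.

- If $2^{-k}>\varepsilon/2$, query $O(1/\varepsilon)$ uniform points, and reject if none has value 1. For a $k$-monomial this happens with probability at most $0.01$.
- If $2^{-k}\le\varepsilon/2$, draw $O(1/\varepsilon)$ samples, and accept if none has value 1. One of the $2^k$ $k$-monomials on $x_1,\dots,x_k$ equals 1 with probability at most $\varepsilon/2$ under $D$. So an $\varepsilon$-far function has $\Pr_D[f=1]>\varepsilon/2$, and it is accepted at this stage with probability at most $0.01$.

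The total error is below $1/3$, and the extra $O(1/\varepsilon)$ queries do not affect the bounds of Theorem 4.5. Combining this with Theorem 3.5 gives our main result.

**Theorem 5.1.** *Let $1\le k\le n/2$. For each fixed $0<\varepsilon\le1/8$, the query complexity of distribution-free testing of $k$-monomials, and that of monotone $k$-monomials, is*

$$\Theta\!\left(k\log\!\left(1+\left(\frac{\min\{k,\log(n/k)\}^2}{k}\right)^{1/3}\right)\right).$$

*For $\log(n/k)/\sqrt k\le\varepsilon\le1/8$, both complexities are $\Theta\big((k\log(n/k)/\varepsilon)^{2/3}\big)$, with absolute implied constants.*
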